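# ON THE LIMITS OF MINIMAX SHRINKAGE TOWARDS A BAYES ESTIMATOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Let $X\sim N_p(\theta,I)$, $p\ge3$, with squared error loss. Sengupta (1991) proposed shrinking $X$ towards the Bayes estimator $\hat\theta_\pi$ of a prior $\pi$ by the rule*

$$d(X)=\hat\theta_\pi+\Big(1-\frac{r(\frac12\|X-\hat\theta_\pi\|^2)}{\|X-\hat\theta_\pi\|^2}\Big)(X-\hat\theta_\pi),$$

*and proved minimaxity under pointwise conditions on the posterior covariance. We study how far this can be taken for priors of bounded support, when $r$ is nonnegative, bounded, nondecreasing and not identically zero. Every prior on a ball of radius $\rho$ allows a minimax choice of $r$ if and only if $\rho<\rho_p$, where $\rho_p$ solves an explicit equation and $2p-5<\rho_p^2<2p-3$. The earlier conditions cover all such priors only when $\rho\le1$. For the positive part James–Stein rule the critical squared radius is $\frac34p+O(p^{3/4})$. If a single $r$ serves all finitely supported priors on a set of any shape, the Gaussian width of the set is less than $\sqrt2\,p$, and the constant $\sqrt2$ is asymptotically best possible. This last bound rests on a monotonicity formula for entropic transport between a normal and a discrete law.*

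AMS subject classifications: 62C20, 62C10, 62F15, 49Q22

Key words: minimaxity, Bayes estimators, shrinkage estimators, degrees of freedom, entropic optimal transport

## 1. Introduction

We observe

$$X=\theta+Z,\qquad Z\sim N_p(0,I),\quad p\ge3, \tag{1.1}$$

and judge an estimator $d$ by its risk $R(\theta,d)=E_\theta\|d(X)-\theta\|^2$. It is minimax exactly when its risk never exceeds $p$. Since Stein (1956) many such estimators have been found, and Berger (1982) argued that prior information should guide the choice among them.

Sengupta (1991) suggested a direct way to use a prior $\pi$. Take its posterior mean $\hat\theta_\pi$ as the pivot of a spherically symmetric rule:

$$d_{\pi,r}(X)=X-\frac{r(\frac12\|V\|^2)}{\|V\|^2}\,V,\qquad V=X-\hat\theta_\pi(X), \tag{1.2}$$

with $d_{\pi,r}=X$ when $V=0$. Let $\mathcal R$ be the class of bounded nondecreasing functions $r:[0,\infty)\to[0,\infty)$ with limit $r(\infty)>0$. We say that $\pi$ *admits shrinkage* if $d_{\pi,r}$ is minimax for some $r\in\mathcal R$.

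The Jacobian $J_\pi(x)$ of $\hat\theta_\pi$ is the posterior covariance matrix. Sengupta's Theorem 3.1 gives minimax rules with $r\in\mathcal R$ when the marginal density is log-concave, that is $J_\pi\le I$, and

$$\epsilon_0=\inf_x\{p-2-\operatorname{tr}J_\pi(x)+2\lambda_{\min}(J_\pi(x))\}>0. \tag{1.3}$$

These conditions are restrictive. A prior on two points more than two units apart already violates the first one. Yet some restriction is to be expected, since shrinking towards a point chosen from the data can increase the risk (Perlman and Chaudhuri (2012)). How widely may a prior be spread, if nothing is assumed about its shape?

Other work on data-dependent pivots does not address this question. George (1986) and Bhagwat, Strawderman and George (2026) obtain minimax rules for several targets by averaging the shrinkage estimators, whereas (1.2) averages the targets. Kuriki and Takemura (2000) shrink towards the projection on a convex set. These authors, like Sengupta, prove minimaxity by bounding an unbiased estimate of risk in the manner of Stein (1981). Remark 3 below shows that a pointwise bound on Stein's estimate must fail at squared radius $p-2$, which is about half the true limit when $p$ is large.

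In Section 2 we replace (1.3) by an averaged condition, prove a converse, and find the exact critical radius and a least favourable prior in each dimension. Examples are in Section 2.1. Section 3 constructs unfavourable priors on a set of arbitrary shape. Section 3.1 treats positive part rules and shows that this construction is asymptotically optimal. Two risk calculations are deferred to the appendix.

## 2. Shrinking towards a Bayes estimator with bounded range

All priors below are probability measures with bounded support. Translating the prior only translates the risk function of (1.2), so balls will be centred at the origin. The letter $Z$ always denotes a standard normal vector of the appropriate dimension.

Let $\bar J_\pi(\theta)=E_\theta J_\pi(X)$. By Stein's identity this equals $E_\theta[\hat\theta_\pi(X)Z^\top]$, and its trace is the number of degrees of freedom of $\hat\theta_\pi$ at $\theta$. Define

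$$\epsilon(\pi)=\inf_\theta\{p-2-\operatorname{tr}\bar J_\pi(\theta)+2\lambda_{\min}(\bar J_\pi(\theta))\}. \tag{2.1}$$

For $a\in\mathbb R^p$ let $\pi_a$ be the tilted prior $d\pi_a(\mu)\propto e^{-a\cdot\mu}d\pi(\mu)$. It has the same support as $\pi$, and $\hat\theta_{\pi_a}(x)=\hat\theta_\pi(x-a)$. The following result is proved in the appendix.

**Theorem 2.1.** *Let $\pi$ be supported in a ball of radius $\rho$.*

*a) Suppose $c>0$, $\eta>0$ and $c+\eta\le2\epsilon(\pi)$. Put $r(t)=2ct/(K^2+2t)$. Then $R(\theta,d_{\pi,r})<p$ for all $\theta$, provided $K$ exceeds a constant depending only on $p,\rho,c,\eta$.*

*b) If $r\in\mathcal R$ and $d_{\pi_a,r}$ is minimax for every $a$, then $r(\infty)\le2\epsilon(\pi)$.*

*c) If the support of $\pi$ lies in a hyperplane, $r\in\mathcal R$ and $d_{\pi,r}$ is minimax, then $r(\infty)\le2\epsilon(\pi)$. Such a prior therefore admits shrinkage if and only if $\epsilon(\pi)>0$.*

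**Remark 1.** Since $\lambda_{\min}$ is concave, $\epsilon(\pi)\ge\epsilon_0$. No log-concavity is assumed. Part c) applies, in particular, to every prior with at most $p$ support points.

To use the theorem we must know how large the degrees of freedom can be. For a probability measure $\nu$ of bounded support in $\mathbb R^n$, put

$$f_\nu(z)=\log\int e^{z\cdot\mu}\,d\nu(\mu),\qquad D(\nu)=E\,\Delta f_\nu(Z)=E\,Z\cdot\nabla f_\nu(Z). \tag{2.2}$$

The gradient and Hessian of $f_\nu$ at $z$ are the mean and covariance of the law proportional to $e^{z\cdot\mu}d\nu(\mu)$. If $d\nu\propto e^{\theta\cdot\mu-\|\mu\|^2/2}d\pi$, then

$$\hat\theta_\pi(\theta+z)=\nabla f_\nu(z),\qquad \operatorname{tr}\bar J_\pi(\theta)=D(\nu). \tag{2.3}$$

Every $\nu$ arises in this way, at $\theta=0$, from a prior with the same support.

Let $\omega$ be uniform on the unit sphere of $\mathbb R^n$, and define

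$$\ell_n(t)=\frac{d}{dt}\log Ee^{t\omega_1}=\frac{I_{n/2}(t)}{I_{n/2-1}(t)},\qquad \beta_n(\rho)=E\big[\rho\|Z\|\,\ell_n(\rho\|Z\|)\big], \tag{2.4}$$

where $I_s$ is the modified Bessel function. The ratio $\ell_n$ is familiar from the estimation of a bounded mean (Berry (1990)). It is positive and increasing on $(0,\infty)$, so $\beta_n$ increases continuously and strictly from $0$ to $\infty$.

Write $\kappa_n=E\|Z\|$ in dimension $n$. From $\kappa_n\kappa_{n+1}=n$ and $\kappa_{n+1}^2\le n+1$ we get $\kappa_n^2\ge n^2/(n+1)$.

**Lemma 2.1.** *If $\nu$ is supported in the ball of radius $\rho$ in $\mathbb R^n$, $n\ge1$, then $D(\nu)\le\beta_n(\rho)$. Equality holds for the uniform law on the boundary sphere. Moreover,*

$$\kappa_n^2\rho^2\le\beta_n(\rho)\{\beta_n(\rho)+n\}\le n\rho^2. \tag{2.5}$$

*Proof.* Write $f=f_\nu$. Since $\Delta f+\|\nabla f\|^2$ is the second moment of a law on the ball,

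$$\Delta f+\|\nabla f\|^2\le\rho^2. \tag{2.6}$$

Let $y(s)=E\,\omega\cdot\nabla f(s\omega)$, so that $y(0)=0$. The mean of $\Delta f$ over the sphere of radius $s$ is $y'+(n-1)y/s$. Averaging (2.6) and using Jensen's inequality gives

$$y'+\frac{n-1}{s}\,y+y^2\le\rho^2 .$$

For the uniform law on the boundary, $f$ is radial, $y$ equals $y_0(s)=\rho\ell_n(\rho s)$, and equality holds throughout. Subtracting the two relations shows that

$$s^{n-1}\exp\Big\{\int_0^s(y+y_0)\Big\}\,\{y(s)-y_0(s)\}$$

is nonincreasing. It vanishes at $s=0$, so $y\le y_0$. As $D(\nu)=E\|Z\|y(\|Z\|)$, the first two assertions follow.

By Cauchy–Schwarz, $E\|\nabla f(Z)\|^2\ge D(\nu)^2/n$. Taking expectations in (2.6) now gives the upper bound in (2.5). The lower bound follows by applying (3.2) to finite subsets of the ball. That inequality is proved in Section 3 without using this lemma. ∎

Let $\pi^*_\rho$ be the uniform prior on the equator $\{\mu\in\mathbb R^p:\|\mu\|=\rho,\ \mu_p=0\}$. It turns out to be least favourable.

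**Theorem 2.2.** *For $p\ge3$ let $\rho_p$ be the root of $\beta_{p-1}(\rho)=p-2$. Then*

$$2p-5<\rho_p^2<2p-3. \tag{2.7}$$

*a) Let $\rho<\rho_p$ and $0<c<2\{p-2-\beta_{p-1}(\rho)\}$. There is a single $r\in\mathcal R$ with $r(\infty)=c$ such that $R(\theta,d_{\pi,r})<p$ for all $\theta$ and all priors $\pi$ on the ball of radius $\rho$.*

*b) If $r\in\mathcal R$ and $d_{\pi_\rho^*,r}$ is minimax, then $r(\infty)\le2\{p-2-\beta_{p-1}(\rho)\}$.*

*Hence every prior on the ball of radius $\rho$ admits shrinkage if and only if $\rho<\rho_p$.*

*Proof.* Fix a prior $\pi$ on the ball and a point $\theta$. Rotate the coordinates so that $e_p$ is an eigenvector of $\bar J=\bar J_\pi(\theta)$ for its smallest eigenvalue. This eigenvalue is nonnegative, so

$$\operatorname{tr}\bar J-2\lambda_{\min}(\bar J)\le\sum_{i<p}\bar J_{ii}.$$

Given $Z_p$, the posterior law of the first $p-1$ coordinates is obtained by tilting, with $(Z_1,\dots,Z_{p-1})$, a fixed law on the ball of radius $\rho$ in $\mathbb R^{p-1}$. By Lemma 2.1, applied conditionally, the sum is at most $\beta_{p-1}(\rho)$. Thus

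$$\epsilon(\pi)\ge p-2-\beta_{p-1}(\rho).$$

For $\pi^*_\rho$ and $\theta=0$, the measure $\nu$ of (2.3) is $\pi_\rho^*$ itself. Then $\operatorname{tr}\bar J=\beta_{p-1}(\rho)$ and $\lambda_{\min}(\bar J)=0$, so equality holds. Parts a) and b) follow from Theorem 2.1 a) and c).

Finally, (2.5) with $n=p-1$ gives

$$\frac{(p-2)(2p-3)}{p-1}\le\rho_p^2\le\frac{p(p-2)(2p-3)}{(p-1)^2},$$

which implies (2.7). ∎

**Remark 2.** Only the prior is confined to the ball. The risk comparison holds for all $\theta\in\mathbb R^p$.

**Remark 3.** For $\rho^2\ge p-2$, part a) cannot be obtained by bounding Stein's unbiased estimate of risk pointwise. Take $\pi=\pi_\rho^*$, a continuously differentiable $r\in\mathcal R$, and $x=\sqrt{2t}\,e_p$. Then $\hat\theta_\pi(x)=0$, $\operatorname{tr}J_\pi(x)=\rho^2$ and $J_\pi(x)e_p=0$. The unbiased estimate of $p-R$ at $x$ is therefore

$$2r'(t)+\frac{2(p-2-\rho^2)r(t)-r(t)^2}{2t}.$$

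If this were nonnegative for all $t$, we would have $r'\ge r^2/(4t)$, and $r$ could not be bounded.

### 2.1. Some examples

**Example 1.** Let $\pi$ put positive masses on two points at distance $2a$. For a suitable $\theta$ the measure $\nu$ in (2.3) has equal masses. Lemma 2.1 with $n=1$ then gives $\epsilon(\pi)=p-2-\beta_1(a)$. So $\pi$ admits shrinkage if and only if

$$\beta_1(a)=a\,E[Z_1\tanh(aZ_1)]<p-2 .$$

We have $\kappa_1a-\frac12\le\beta_1(a)\le\kappa_1a$, where $\kappa_1=0.797\ldots$ and the lower bound comes from (2.5). The critical distance is thus about $2.5\,p$ for large $p$. Log-concavity of the marginal requires distance at most $2$.

**Example 2.** Consider all priors on the cube $[-a,a]^p$, with any dependence among the coordinates. Let $a_*$ solve $\beta_1(a_*)=1$; by (2.5), $\sqrt2\le a_*\le\sqrt2/\kappa_1$. Conditioning on all coordinates of $Z$ but one shows that each diagonal entry of $\bar J_\pi$ is at most $\beta_1(a)$. Hence $\epsilon(\pi)\ge p-2-p\beta_1(a)$.

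If $a<a_*$, every prior on the cube therefore admits shrinkage once $p>2/\{1-\beta_1(a)\}$. If $a\ge a_*$, the uniform prior on $\{-a,a\}^{p-1}\times\{0\}$ has $\operatorname{tr}\bar J_\pi(0)\ge p-1$, and it does not admit shrinkage in any dimension.

## 3. Priors on an arbitrary set

The Gaussian width of a nonempty set $F$ is $w(F)=E\sup_{\mu\in F}Z\cdot\mu$. It is translation invariant and equals the supremum of the widths of the finite subsets of $F$. The critical ball of Theorem 2.2 has width asymptotic to $\sqrt2\,p$. We now show that no set of larger width can be served by a single $r$.

Without symmetry there is no evident least favourable prior. We shall choose the weights so that the expected posterior probability of each point, under $\theta=0$, equals the probability that this point maximizes $Z\cdot\mu$.

Let $\mu_1,\dots,\mu_m\in\mathbb R^n$ be distinct, $m\ge2$, and let $q_1,\dots,q_m$ be positive with sum one. Let $w_q$ be the supremum of $E\,Z\cdot\mu_N$ over all joint laws in which $Z$ is standard normal and the index $N$ has law $q$. For $\tau>0$ and $b\in\mathbb R^m$ put

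$$\Psi(\tau,b)=E\log\sum_i e^{\tau Z\cdot\mu_i+b_i}-\sum_iq_ib_i .$$

The derivatives of the integrand grow at most polynomially in $Z$, so we may differentiate under the expectation. The function $\Psi$ is smooth, jointly convex, and unchanged when a constant is added to all the $b_i$.

On the subspace $\sum q_ib_i=0$, the Hessian of $\Psi$ in $b$ is positive definite and $\Psi\ge\max_ib_i$. So there is a unique minimizer $b(\tau)$ on this subspace, and it is smooth in $\tau$ by the implicit function theorem. Define a joint law of $(Z,N)$ by

$$P(N=i\mid Z=z)=P_i(z)=e^{\tau z\cdot\mu_i+b_i(\tau)-f(z)},\qquad f(z)=\log\sum_ie^{\tau z\cdot\mu_i+b_i(\tau)}. \tag{3.1}$$

The first order conditions say that $EP_i(Z)=q_i$. This is the entropic optimal coupling of the two laws, with regularization $1/\tau$. Let $e(\tau)=E\,Z\cdot\mu_N$ under (3.1).

**Proposition 3.1.** *The function $e(\tau)^2+n\,e(\tau)/\tau$ is nonincreasing and tends to $w_q^2$ as $\tau\to\infty$. Consequently every nonempty finite set $F\subset\mathbb R^n$ carries a probability measure $\nu$ with*

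$$D(\nu)\{D(\nu)+n\}\ge w(F)^2. \tag{3.2}$$

*Proof.* We first identify the limit. The function $\Phi(\tau)=\min_b\Psi(\tau,b)$ is convex and $\Phi'=e$. For any coupling $(Z,N^*)$ with $N^*\sim q$, keeping only the term $i=N^*$ inside the logarithm gives $\Psi\ge\tau E\,Z\cdot\mu_{N^*}$. So $\Phi(\tau)\ge\tau w_q$. Since $e$ is nondecreasing and $e\le w_q$, it follows that $e(\tau)\to w_q$.

Next fix $\tau$, and let $\Sigma(z)$ be the Hessian of $f$. Given $Z$, the vector $\tau\mu_N$ has mean $\nabla f(Z)$ and covariance $\Sigma(Z)$. Hence

$$D:=E\operatorname{tr}\Sigma(Z)=E\,Z\cdot\nabla f(Z)=\tau e(\tau)>0 .$$

Put

$$B_i(z)=\tau z\cdot\mu_i-f(z),\qquad U_i(z)=\tfrac12\|z\|^2-B_i(z),\qquad \xi=\tau\,\frac{\partial}{\partial\tau}\log P_N(Z).$$

Differentiating $\sum_iP_i(z)=1$ and $EP_i(Z)=q_i$ in $\tau$ gives $E(\xi\mid Z)=0$ and $E(\xi\mid N)=0$. Each of $\tau Z\cdot\mu_N$, $B_N(Z)$ and $-U_N(Z)$ differs from $\xi$ by a square integrable function of $Z$ plus a function of $N$. Therefore

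$$T:=E\xi^2=E[\xi B_N]=-E[\xi U_N]=E[\xi\,\tau Z\cdot\mu_N]=\tau^2e'(\tau). \tag{3.3}$$

We now bound $T$. Given $N=i$, the density of $Z$ is proportional to $e^{-U_i}$, and $U_i$ has Hessian $I+\Sigma$. Take smooth compactly supported functions $\varphi_1,\dots,\varphi_m$ and set

$$\zeta=\nabla U_N\cdot\nabla\varphi_N-\Delta\varphi_N,$$

evaluated at $Z$. Integration by parts, conditionally on $N$, gives

$$E[\zeta U_N]=E\,\Delta\varphi_N,\qquad E[\zeta B_N]=E\,\nabla\varphi_N\cdot(\tau\mu_N-\nabla f), \tag{3.4}$$

and also Bochner's identity

$$E\zeta^2=E\|\operatorname{Hess}\varphi_N\|_{HS}^2+E\,\nabla\varphi_N^\top(I+\Sigma)\nabla\varphi_N . \tag{3.5}$$

By Jensen's inequality, applied to the concave function $x/(1+x)$ and the eigenvalues of $\Sigma$,

$$E(\tau\mu_N-\nabla f)^\top(I+\Sigma)^{-1}(\tau\mu_N-\nabla f)=E\operatorname{tr}\{\Sigma(I+\Sigma)^{-1}\}\le\frac{nD}{n+D}.$$

Also $(\Delta\varphi)^2\le n\|\operatorname{Hess}\varphi\|_{HS}^2$. Applying Cauchy–Schwarz to both formulas in (3.4) and substituting in (3.5), we obtain

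$$E\zeta^2\ge\frac1n\,(E[\zeta U_N])^2+\frac{n+D}{nD}\,(E[\zeta B_N])^2. \tag{3.6}$$

For each $i$, the functions $\nabla U_i\cdot\nabla\varphi-\Delta\varphi$ with $\varphi\in C_c^\infty$ are dense in the mean zero subspace of $L^2(e^{-U_i})$; see Cordero-Erausquin, Fradelizi and Maurey (2004). Indeed, a function $g$ orthogonal to all of them is smooth by elliptic regularity and solves $\Delta g=\nabla U_i\cdot\nabla g$. Then

$$\int\|\nabla(\chi g)\|^2e^{-U_i}=\int g^2\|\nabla\chi\|^2e^{-U_i}$$

for every smooth cutoff $\chi$. Letting $\chi\uparrow1$ with $\sup\|\nabla\chi\|\to0$ shows that $g$ is constant.

Since $E(\xi\mid N)=0$, we may let $\zeta\to\xi$ in $L^2$ in (3.6). By (3.3) this gives $T\ge T^2(2D+n)/(nD)$, that is, $T(2D+n)\le nD$. Hence

$$\frac{d}{d\tau}\Big\{e^2+\frac{ne}{\tau}\Big\}=\frac{T(2D+n)-nD}{\tau^3}\le0 .$$

It remains to deduce (3.2), which is trivial for a single point. Otherwise, let $q_i$ be the probability that $\mu_i$ is the almost surely unique maximizer of $Z\cdot\mu$ over $F$, and discard the points with $q_i=0$. At least two points remain, and $w_q=w(F)$. The measure $\nu$ with masses proportional to $e^{b_i(1)}$ has $D(\nu)=e(1)$, and (3.2) follows. ∎

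**Remark 4.** Keeping the Hessian term in (3.5) is the known route to dimensional forms of the Brascamp–Lieb variance inequality; see Hargé (2008) and Bolley, Gentil and Guillin (2018). Chewi and Pooladian (2022) applied the ordinary form of that inequality to the conditional laws of an entropic coupling. The additional point here is (3.3), which makes both terms of (3.6) multiples of $T^2$.

The proposition implies $w_q-e(\tau)\le n/(2\tau)$ for every $\tau$. Malamut and Sylvestre (2023) found $n/(2\tau)$ as the leading term of the corresponding gap, as $\tau\to\infty$, for compactly supported laws with finite Fisher information. For a normal marginal, Liu (2026) and the preprint arXiv:2612.49174 bound the value of the entropic problem by information quantities. Our application needs the transport term $e(\tau)$ alone.

**Theorem 3.1.** *Let $F\subset\mathbb R^p$ be nonempty.*

*a) Suppose $r\in\mathcal R$ makes $d_{\pi,r}$ minimax for every finitely supported prior $\pi$ on $F$. Then $\gamma=1-r(\infty)/\{2(p-2)\}$ lies in $[0,1)$, and*

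$$w(F)\le\sqrt{\gamma(1+\gamma)}\;p<\sqrt2\,p. \tag{3.7}$$

*b) If $F$ lies in a hyperplane and $w(F)^2>(p-2)(2p-3)$, then some finitely supported prior on $F$ does not admit shrinkage.*

*Proof.* a) Let $F_0\subset F$ be finite. Take $\nu$ on $F_0$ as in (3.2), and let $\pi$ correspond to $\nu$ at $\theta=0$. All tilts of $\pi$ are supported in $F_0$, and $\lambda_{\min}(\bar J_\pi(0))\le D(\nu)/p$. By Theorem 2.1 b),

$$r(\infty)\le2(p-2)\{1-D(\nu)/p\}.$$

Thus $0\le D(\nu)\le\gamma p$, and (3.2) gives $w(F_0)^2\le\gamma(1+\gamma)p^2$. Now take the supremum over $F_0$.

b) After a translation, identify the hyperplane with $\mathbb R^{p-1}$. Choose a finite $F_0\subset F$ with $w(F_0)^2>(p-2)(2p-3)$. Then (3.2) with $n=p-1$ gives $\nu$ with $D(\nu)>p-2$. The corresponding prior has $\epsilon(\pi)<0$, and Theorem 2.1 c) applies. ∎

### 3.1. Positive part rules

The constant $K$ in Theorem 2.1 may be large, in which case the saving in risk is small. We therefore also consider

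$$r_\alpha(t)=\alpha\min(2t,\,p-2),\qquad0<\alpha<2 .$$

The choice $\alpha=1$ is the positive part James–Stein rule with pivot $\hat\theta_\pi$. For $r_\alpha$ the constant of Theorem 3.1 is $\gamma=1-\alpha/2$.

**Theorem 3.2.** *There is an absolute constant $C$ such that the following hold for all $p\ge3$ and $0<\alpha<2$, with $\gamma=1-\alpha/2$.*

*a) If $\rho^2\le\gamma(1+\gamma)p-Cp^{3/4}$, then $R(\theta,d_{\pi,r_\alpha})<p$ for all $\theta$ and all priors $\pi$ on the ball of radius $\rho$.*

*b) If $\rho^2\ge\gamma(1+\gamma)p$, then $d_{\pi^*_\rho,r_\alpha}$ is not minimax.*

*c) If $\alpha\le1$, then for every $\pi$ and $\theta$,*

$$R(\theta,d_{\pi,r_\alpha})\le(1-\alpha)p+\alpha\big\{R(\theta,\hat\theta_\pi)^{1/2}+\sqrt2\big\}^2 .$$

*Proof.* Part a) is proved in the appendix.

For b), suppose the rule is minimax. Theorem 2.2 b) gives $\beta_{p-1}(\rho)\le\gamma(p-2)$. By (2.5), $\rho^2(p-1)^2/p<\gamma(1+\gamma)(p-1)^2$, contrary to the assumption.

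For c), let $h(v)=\min\{1,(p-2)/\|v\|^2\}\,v$. This map is the identity on a ball and the inversion in its boundary outside it, so it is 1-Lipschitz. Hence

$$\|d_{\pi,r_1}-\theta\|=\|Z-h(Z+\theta-\hat\theta_\pi)\|\le\|Z-h(Z)\|+\|\hat\theta_\pi-\theta\|.$$

Also $E\|Z-h(Z)\|^2\le E\|Z-(p-2)Z/\|Z\|^2\|^2=2$. Minkowski's inequality gives the case $\alpha=1$. The general case follows by convexity, since $d_{\pi,r_\alpha}=(1-\alpha)X+\alpha d_{\pi,r_1}$. ∎

**Remark 5.** A ball of radius $\rho$ has width $\kappa_p\rho$. So a) shows that (3.7) is asymptotically attained for each fixed $\gamma\in(0,1)$, and that $\sqrt2$ cannot be lowered. Taking $\alpha=1$ gives the critical squared radius $\frac34p+O(p^{3/4})$. The converse of (3.7) fails: in Example 1 shrinkage already breaks down at width about $p$.

**Remark 6.** These rules save a fixed fraction of the risk. Let $B$ be the Bayes risk of $\hat\theta_\pi$. For $\alpha\le1$, part c) shows that $d_{\pi,r_\alpha}$ lowers the Bayes risk of $X$ by at least $\alpha(p-B-2\sqrt{2p}-2)$. Comparison with linear estimators gives $p-B\ge p^2/(p+\rho^2)\ge p/3$ when $\rho^2\le2p$. Thus, for fixed $\eta>0$ and large $p$, every prior on a ball with $\rho^2\le(2-\eta)p$ has a minimax rule (1.2) whose Bayes saving is of order $p$. At $\rho^2=2p-3$ the prior $\pi_\rho^*$ admits no shrinkage at all.

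The negative results concern rules of the form (1.2) with $r\in\mathcal R$. We have not treated non-monotone $r$, priors of unbounded support, or unknown variance.

## APPENDIX

Write $d_{\pi,r}=X-h$. The saving in risk is

$$G(\theta)=p-R(\theta,d_{\pi,r})=E\{2Z\cdot h-\|h\|^2\}, \tag{A.1}$$

and the integrand never exceeds $\|Z\|^2$.

**Proof of Theorem 2.1.** a) We expand in $1/K$, as in Stein (1956). Let $K\ge1$, $Q(v)=K^2+\|v\|^2$ and $g(v)=v/Q(v)$. Then $h=c\,g(\theta+W)$, where $W=Z-\hat\theta_\pi(X)$ satisfies $\|W\|\le\|Z\|+\rho$.

The Jacobian of $g$ is $g'(v)=I/Q-2vv^\top/Q^2$. The second derivative of $g$ along a unit vector has norm at most $14Q^{-3/2}$. Since $Q^{1/2}$ is 1-Lipschitz and at least $K$,

$$Q(\theta)^{1/2}\le Q(\theta+w)^{1/2}(1+\|w\|/K).$$

It follows that

$$\|g(\theta+W)-g(\theta)-g'(\theta)W\|\le\frac{7\|W\|^2(1+\|W\|)^3}{Q(\theta)^{3/2}},\qquad \|g(\theta+W)\|^2\le\frac{(1+\|W\|/K)^2}{Q(\theta)} .$$

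Let $A=E[WZ^\top]=I-\bar J_\pi(\theta)$. Substituting in (A.1) and using $EZ=0$, we get

$$\frac{Q(\theta)}{c}\,G(\theta)\ge2\Big\{\operatorname{tr}A-\frac{2\theta^\top A\theta}{Q(\theta)}\Big\}-c-\frac{C_0}{K}, \tag{A.2}$$

where $C_0$ depends only on $p,\rho,c$.

By (2.1), $\operatorname{tr}A-2\lambda_{\max}(A)\ge\epsilon(\pi)>0$. As $\operatorname{tr}A\le p\lambda_{\max}(A)$ and $p>2$, this forces $\lambda_{\max}(A)>0$. So $\theta^\top A\theta/Q(\theta)\le\lambda_{\max}(A)$, and the right side of (A.2) is at least $\eta-C_0/K$. This is positive for $K>C_0/\eta$.

b) Let $c=r(\infty)$. Put $\psi(s)=r(s^2/2)$ for $s\ge0$ and $\psi(s)=0$ for $s<0$. Fix $\theta_0$, and let $u$ be a unit eigenvector of $\bar J=\bar J_\pi(\theta_0)$ for its smallest eigenvalue. Let $G_L\ge0$ be the saving (A.1) for the prior $\pi_{Lu}$ at the mean $\theta_0+Lu$. There

$$V=Lu+W,\qquad W=\theta_0+Z-\hat\theta_\pi(\theta_0+Z).$$

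The vector $W$ does not depend on $L$ and has normal tails. On the event $\|W\|\le L/2$,

$$\frac V{\|V\|^2}=\frac uL+\frac{(I-2uu^\top)W}{L^2}+O\Big(\frac{\|W\|^2}{L^3}\Big).$$

On the complementary event we bound the integrand of (A.1) by $\|Z\|^2$, which contributes $o(L^{-2})$. Since $\psi(\|V\|)\to c$ boundedly, dominated convergence gives, as $L\to\infty$,

$$0\le L^2G_L\le2L\,E[\psi(\|V\|)\,u\cdot Z]+2c\operatorname{tr}\{(I-2uu^\top)(I-\bar J)\}-c^2+o(1). \tag{A.3}$$

We show that the first term on the right vanishes on average. As $EZ=0$, we may replace $\psi(\|V\|)$ in it by $\psi(\|V\|)-\psi(L)$. By monotonicity this difference is at most $\psi(L+\|W\|)-\psi(L-\|W\|)$ in absolute value. For $w\ge0$,

$$\int_M^\infty\{\psi(L+w)-\psi(L-w)\}\,dL\le2w\{c-\psi(M-w)\}.$$

So the mean of the first term over $M\le L\le2M$ is bounded in absolute value by

$$8E\big[\|Z\|\,\|W\|\,\{c-\psi(M-\|W\|)\}\big],$$

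which tends to zero as $M\to\infty$. Averaging (A.3) and dividing by $c$ yields

$$c\le2\{p-2-\operatorname{tr}\bar J+2\lambda_{\min}(\bar J)\}.$$

Since $\theta_0$ is arbitrary, $c\le2\epsilon(\pi)$.

c) Let $u$ be a unit normal to the hyperplane. Then $\bar J_\pi(\theta_0)u=0$ for every $\theta_0$, so $u$ may be used in the proof of b). Since $\pi_{Lu}=\pi$ for all $L$, that proof needs only the minimaxity of $d_{\pi,r}$. The last assertion follows on combining this with a). ∎

**Proof of Theorem 3.2 a).** Note that $\rho^2\le2p$. Fix $\pi$ and $\theta$, and let $f=f_\nu$ be as in (2.3). With $\delta=p^{-1/4}$ put

$$H=\{f((1+\delta)Z)-f(Z)\}/\delta .$$

By convexity,

$$Z\cdot\hat\theta_\pi(X)=Z\cdot\nabla f(Z)\le H\le Z\cdot\nabla f((1+\delta)Z).$$

As a function of $Z$, $H$ has Lipschitz constant at most $3\rho/\delta\le5p^{3/4}$. Writing $\|\cdot\|_2$ for the $L^2$ norm, the Gaussian Poincaré inequality gives

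$$\|H-EH\|_2\le5p^{3/4}. \tag{A.4}$$

Lemma 2.1, applied to $\nu$ dilated by $1+\delta$, gives $EH\le\beta:=\beta_p((1+\delta)\rho)$ and $\beta(\beta+p)\le p\rho^2+6p^{7/4}$. Hence

$$(\gamma p-\beta)\{(1+\gamma)p+\beta\}=\gamma(1+\gamma)p^2-\beta(\beta+p)\ge(C-6)p^{7/4}.$$

Take $C\ge12$. Then $\beta<\gamma p$, the factor in braces is at most $3p$, and

$$\sigma:=\gamma(p-2)-EH\ge\tfrac13(C-6)p^{3/4}-2>0. \tag{A.5}$$

Let $k=\sqrt{p-2}$, $c=\alpha k^2$ and $s=\max(k,\|V\|)$, so that $h=cV/s^2$ and $\|h\|^2\le c^2/s^2$. By (A.1),

$$\frac{G(\theta)}{2c}\ge E\,\frac{Z\cdot V-c/2}{s^2}\ge E\,\frac{\sigma+Y}{s^2},\qquad Y=Z\cdot X-(p-2)-(H-EH).$$

We replace $s$ by $S=\max(k,\|X\|+\rho)$, which does not involve the pivot. Since $s\le S\le s+2\rho\le6s$, we have $0\le s^{-2}-S^{-2}\le144\rho S^{-3}$.

As a function of $x$, $S$ is 1-Lipschitz and at least $\|x\|$, so $\operatorname{div}(x/S^2)\ge(p-2)/S^2$ almost everywhere. Stein's identity gives $E[\{Z\cdot X-(p-2)\}/S^2]\ge0$. Therefore

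$$\frac{G(\theta)}{2c}\ge\sigma\,E\frac1{S^2}-E\frac{|H-EH|}{S^2}-144\rho\,E\frac{|Y|}{S^3}. \tag{A.6}$$

Let $S_0=\max(k,\|\theta\|+\rho)$ and $M=1+\|Z\|/k$. Then $M^{-1}\le S/S_0\le M$. Since $p\le3k^2$, the moment $EM^6$ is bounded by an absolute constant, and $EM^{-2}\ge(1+\sqrt3)^{-2}>\frac18$. By (A.4),

$$\|Y\|_2\le\|\theta\|+\sqrt{2p}+2+5p^{3/4}\le\|\theta\|+8p^{3/4},$$

and so $\rho\|Y\|_2/S_0\le\rho+8p^{3/4}\le10p^{3/4}$. Multiplying (A.6) by $S_0^2$ and using Cauchy–Schwarz, we obtain

$$\frac{S_0^2\,G(\theta)}{2c}\ge\frac\sigma8-\big(5\|M^2\|_2+1440\|M^3\|_2\big)\,p^{3/4}.$$

By (A.5), the right side is positive when $C$ is a sufficiently large absolute constant. ∎
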